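# Sparse Recovery by Neural Networks in Which Every Synapse Has Its Own Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—We analyze the Locally Competitive Algorithm (LCA), an analog network for sparse approximation, when each connection has its own transmission delay. Energy arguments require delays much shorter than the time constant $\tau$ of the nodes. Classical delay-independent criteria require on the order of $s^2$ random measurements to recover $s$ coefficients. We avoid both restrictions for a network that starts silent and lowers its threshold exponentially to a value above the noise level. Fix any constant delays in $[0,D]$, and draw an $M\times N$ subgaussian dictionary independently of them. If $M\gtrsim s\log(eN/s)+\log(1+D/\tau)$, then with high probability the soft-threshold network converges to the $\ell_1$-regularized solution for every $s$-sparse signal, with exponential speed $1/(4\tau+2D)$. When $D=O(\tau)$, the same error bound holds over exponentially long horizons for time-varying delays independent of the dictionary. It also holds for every dictionary with a small restricted isometry constant if $D=O(\tau)$ and the delays are distances in three-dimensional space. Examples of instability show that the decreasing threshold, the independence and the term $\log(1+D/\tau)$ cannot simply be dropped, and that the geometric result fails in four dimensions.

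## I. Introduction

Compressed Sensing (CS) recovers a vector with $s$ non-zero entries out of $N$ from about $s\log(N/s)$ linear measurements [1], [2]. Recovery requires solving a large nonsmooth optimization program. The Locally Competitive Algorithm (LCA) [3] assigns this work to a continuous-time network of leaky integrators that inhibit one another. It has been proposed both as a fast analog solver and as a model of sensory coding.

Balavoine, Romberg and Rozell [4] proved that the LCA converges exponentially fast when the dictionary is nearly isometric on the active sets that the network visits. Their speed is proportional to $1/\tau$, where $\tau$ is the time constant of a node, and they argued that analog time constants scale well with the size of the problem. Later work bounded the active sets in CS problems [5] and proved global convergence estimates by contraction theory [6]. These analyses assume that each output reaches all other nodes instantly.

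However, a large circuit or a neural population has connections of many different latencies, and the existing theory of delays suggests that they could remove the advantage of the network. Let $W$ be the interconnection matrix and $M$ the number of measurements. A common delay $D$ can make a symmetric network oscillate [7], and the energy method of [8] requires $\tau\gtrsim D\|W\|$. Since $\|W\|\ge N/M-1$ for unit-norm dictionary elements, the network must then slow down as the undersampling grows. Criteria that permit arbitrary delays instead require the matrix of absolute weights to have spectral radius below one [9]–[11]. For a random dictionary this forces $M\gtrsim s^2$, even on the correct support. Analyses of asynchronous coordinate descent limit the staleness of the data or reduce the step size accordingly [12], [13]. Asynchronous greedy recovery has been explored numerically [14]. We know of no earlier guarantee that combines a separate delay on each connection, the optimal order of measurements, and a speed independent of the problem size.

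The main contribution of this paper is such a guarantee, for a network that starts silent and lowers its threshold to a value above the noise level. Section III introduces an isometry constant that accounts for the delays. When it is small, the activity stays sparse and converges with speed $1/(4\tau+2D)$. Section IV contains our main result, which bounds this constant for any constant delays and an independent subgaussian dictionary. The delays cost only $O(\log(1+D/\tau))$ additional measurements. That section also treats time-varying delays over a finite horizon, and deterministic dictionaries laid out in three dimensions, with bounds that are polynomial in $D/\tau$. Section V gives examples of instability when the hypotheses are relaxed.

Several ingredients are borrowed. Decreasing thresholds are standard in digital solvers [15] and were considered for the LCA in [5]. Both papers bound the active set by counting large coordinates, as we do. Exponentially weighted small-gain arguments are classical [16], and our covering argument follows [2]. The new step is to carry out the count in a norm on whole trajectories in which random weights still cancel despite the delays.

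## II. Background

### A. Sparse Approximation

We observe $y=\Phi a^\dagger+\eta$, where $\Phi$ is an $M\times N$ dictionary, $\eta$ is noise, and $a^\dagger$ has at most $s$ non-zero entries, $1\le s\le N$. Basis Pursuit De-Noising (BPDN) estimates $a^\dagger$ by solving
$$\min_a\ \tfrac12\|y-\Phi a\|_2^2+\lambda_*\|a\|_1. \tag{1}$$

Let $W=I-\Phi^T\Phi$. The restricted isometry constant $\delta_k$ is the largest spectral norm of a principal submatrix of $W$ of order at most $k$. For a matrix $A$, we write $\|A\|_{(s)}$ for the largest spectral norm of an $s\times s$ submatrix, so that $\|W\|_{(s)}\le\delta_{2s}$. For a vector, $\|v\|_{(s)}=\max_{|\Gamma|\le s}\|v_\Gamma\|_2$. The entrywise product of matrices is denoted by $\circ$.

We call $\Phi$ *subgaussian* if the entries of $\sqrt M\Phi$ are independent, with mean zero, variance one and subgaussian norm at most a fixed $K$. Gaussian and random sign matrices are examples. The positive constants $c$ and $C$ depend at most on $K$ and may change between occurrences.

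### B. LCA Structure with Delays

The output of node $j$ reaches node $i$ with a measurable delay $d_{ij}(t)\in[0,D]$. No symmetry of the delays is assumed. For $t\ge0$, the states $u$ and outputs $a$ obey
$$
\begin{aligned}
\tau\dot u_i(t)&=-u_i(t)+\sum_j W_{ij}\,a_j\big(t-d_{ij}(t)\big)+(\Phi^Ty)_i,\\
a_i(t)&=T_{\lambda(t)}\big(u_i(t)\big).
\end{aligned}\tag{2}
$$
The network starts *silent*, meaning that $a(t)=0$ for $t<0$. A node is *active* when its output is non-zero. We set
$$\theta=2\tau+D,\qquad \kappa=1+D/\tau,\qquad \lambda(t)=\lambda_*+\lambda_0e^{-t/(2\theta)},$$
where $\lambda_*\ge0$ and $\lambda_0>0$.

The activation functions are assumed to satisfy
$$
\begin{gathered}
T_\lambda(u)=0\ \text{ for }|u|\le\lambda,\qquad T_0(u)=u,\\
|T_\lambda(u)-T_{\lambda'}(u')|\le\alpha\big(|u-u'|+|\lambda-\lambda'|\big).
\end{gathered}\tag{3}
$$
In particular $\alpha\ge1$. The soft threshold $\operatorname{sign}(u)(|u|-\lambda)_+$ has $\alpha=1$. The firm threshold $\operatorname{sign}(u)\min\{|u|,\alpha(|u|-\lambda)_+\}$, whose penalty is nonconvex for $\alpha>1$, also satisfies (3). Picard iteration gives a unique locally Lipschitz solution of (2) on $[0,\infty)$.

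A *fixed point* is a pair with
$$u^*=\Phi^Ty+Wa^*,\qquad a^*=T_{\lambda_*}(u^*). \tag{4}$$
These equations do not involve the delays. For the soft threshold, they are the optimality conditions of (1).

### C. LCA Node Dynamics

Extend the delays by $d_{ij}(t)=d_{ij}(0)$ for $t<0$. The recurrent connections act through the causal linear operator
$$(\mathcal Wx)_i(t)=\frac1\tau\int_{-\infty}^te^{-(t-r)/\tau}\sum_jW_{ij}\,x_j\big(r-d_{ij}(r)\big)\,dr .$$
On constant signals, $\mathcal W$ is multiplication by $W$. Integrating (2) gives
$$u(t)=\Phi^Ty+e^{-t/\tau}\big(u(0)-\Phi^Ty\big)+(\mathcal Wa)(t),\qquad t\ge0. \tag{5}$$

We measure the past of a scalar or vector signal by
$$\|x\|_{[t]}^2=\frac2\theta\int_{-\infty}^te^{2(r-t)/\theta}\Big(\|x(r)\|_2^2+\theta^2\|\dot x(r)\|_2^2\Big)dr,$$
and write $\|x\|_{[t],s}=\max_{|\Gamma|\le s}\|x_\Gamma\|_{[t]}$. The norm of a constant signal is its Euclidean norm. For bounded Lipschitz $x$ and $r\le t$,
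$$\|x(r)\|_2\le\sqrt{3/2}\,\|x\|_{[r]}\le\sqrt{3/2}\;e^{(t-r)/\theta}\|x\|_{[t]}. \tag{6}$$
The first inequality follows by integrating the derivative of $e^{2r/\theta}\|x(r)\|_2^2$. The second follows from the definition.

## III. Convergence Results

The rate theorem of [4] depends on the size of $W$ on small sets of nodes. The following constant plays that role for (2).

**Definition 1.** Fix a horizon $H\in(0,\infty]$. The **delayed isometry constant** $\delta$ is the smallest number such that
$$\|\mathcal Wx\|_{[t],s}\le\delta\,\|x\|_{[t]}$$
for every real $t\le H$ and every bounded Lipschitz signal $x$ on $(-\infty,t]$ with at most $s$ components that are not identically zero.

This constant does not depend on the input. Constant signals show that $\|W\|_{(s)}\le\delta$.

**Theorem 1.** *Consider the network (2), started silent, with an activation satisfying (3). Suppose that $\alpha\delta\le1/100$ and*
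$$\lambda_*\ge\frac{16}{\sqrt s}\|\Phi^T\eta\|_{(s)},\qquad \lambda_0\ge32\max\big\{\|u(0)\|_\infty,\|\Phi^Ty\|_\infty\big\}. \tag{7}$$
*Then there is a fixed point $(u^*,a^*)$, independent of the delays and of $u(0)$, such that:*

1. *$\|a^*-a^\dagger\|_2\le2\alpha\sqrt s\,\lambda_*$;*
2. *fewer than $2s$ nodes are active at each time $t\le H$; and*
3. *for $0\le t\le H$,*
$$\|a(t)-a^*\|_2\le4\alpha\sqrt s\,\lambda_0\,e^{-t/(4\tau+2D)},$$
*and for $\theta\le t\le H$ we also have $\|u(t)-u^*\|_\infty\le\sqrt s\,\lambda_0e^{-t/(4\tau+2D)}$.*

Any $\lambda_*\ge16\|\Phi^T\eta\|_\infty$ satisfies the first condition in (7). Without noise we may take $\lambda_*=0$, and then $a^*=a^\dagger$. No lower bound on the non-zero coefficients and no margin around the threshold is needed.

The proof is in Appendix A, and it relies on the derivative term in the norm. A mean-square bound alone does not limit how many nodes cross the threshold briefly. Estimating derivatives directly from (2) would cost a factor of order $\kappa$. We instead propagate the derivative bound through the activation and through $\mathcal W$. This shows that the outputs vary on the time scale $\theta$, however fast the individual nodes are.

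## IV. Conditions on the Dictionary and the Delays

Throughout this section, $\ell=s\log(eN/s)$. The following lemma, proved in Appendix B, shows that the cancellations behind the restricted isometry property survive any bounded modulation of the weights that is fixed in advance.

**Lemma 1.** *Let $\Phi$ be subgaussian and let $B$ be a fixed complex matrix with $|B_{ij}|\le1$. For $\max\{2,\ell\}\le p\le M$,*
$$\big(\mathbb E\|W\circ B\|_{(s)}^p\big)^{1/p}\le C\sqrt{p/M}.$$

### A. Arbitrary Constant Delays

**Theorem 2.** *Fix any constant delays $d_{ij}\in[0,D]$, and draw a subgaussian dictionary independently of them. If*
$$M\ge C\alpha^2\big(s\log(eN/s)+\log(1+D/\tau)\big), \tag{8}$$
*then, with probability at least $1-e^{-cM/\alpha^2}$, we have $\alpha\delta\le1/100$ with $H=\infty$. On this event, Theorem 1 holds simultaneously for all $s$-sparse signals and all noise vectors, initial states and thresholds satisfying (7).*

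The first term in (8) has the order required by $\ell_1$-minimization itself [17]. The ratio $D/\tau$ can be as large as $e^\ell$ before the second term matters.

*Proof.* Put $\zeta=-1/\theta+\mathrm i\omega$ and $F(\omega)=W\circ(e^{-\zeta d_{ij}})$. With constant delays, $\mathcal W$ is a causal convolution and commutes with differentiation. Apply Plancherel's theorem separately to $e^{r/\theta}x(r)$ and $e^{r/\theta}\dot x(r)$, each set to zero for $r>t$. Negative frequencies give conjugate matrices, and $\theta\ge2\tau$, so
$$\delta\le\sup_{\omega\ge0}\frac{\|F(\omega)\|_{(s)}}{|1+\tau\zeta|}\le\sup_{\omega\ge0}\frac{\|F(\omega)\|_{(s)}}{|1/2+\mathrm i\tau\omega|}. \tag{9}$$

Let $X_k$ be the maximum of $\|F\|_{(s)}$ on $J_k=[k/\theta,(k+1)/\theta]$. Then
$$X_k\le\|F(k/\theta)\|_{(s)}+\int_{J_k}\|F'(\omega)\|_{(s)}\,d\omega .$$
Since $D\le\theta$, both $F(\omega)$ and $F'(\omega)/\theta$ have the form $e\,(W\circ B)$ with $|B_{ij}|\le1$. By Lemma 1 and Minkowski's inequality, $(\mathbb EX_k^p)^{1/p}\le C\sqrt{p/M}$. Therefore
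$$\mathbb E\delta^p\le\big(C\sqrt{p/M}\big)^p\sum_{k\ge0}\min\Big\{2,\frac\theta{\tau k}\Big\}^p\le\big(2C\sqrt{p/M}\big)^p\,(1+\theta/\tau).$$

Take $p=cM/\alpha^2$. If the constant in (8) is large relative to $1/c$, then $p\ge\max\{2,\ell,\log(1+\theta/\tau)\}$. Markov's inequality gives $\delta\le2e^2C\sqrt c/\alpha$ with probability at least $1-e^{-p}$. Choosing $c$ small completes the proof. ∎

### B. Time-Varying Delays

Delays may also jump or drift. This covers clockless hardware in which a node holds the last value received on each connection, provided that no value in use is older than $D$.

**Theorem 3.** *Fix measurable delays $d_{ij}(t)\in[0,D]$ and a finite horizon $H$, and draw a subgaussian dictionary independently of them. If*
$$M\ge C\alpha^2\kappa^2\big(s\log(eN/s)+\log(2+H/\theta)\big),$$
*then $\alpha\delta\le1/100$ with probability at least $1-e^{-cM/(\alpha\kappa)^2}$.*

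For the soft threshold and $\tau=D$, this gives speed $1/(6D)$ with $M$ of order $\ell$, over a horizon exponential in $M$.

*Proof.* Let $x$ be as in Definition 1 and let $|\Gamma|\le s$. Define
$$f_i(r)=\sum_jW_{ij}x_j(r-d_{ij}(r)),\qquad m=\|x\|_2^2+\theta^2\|\dot x\|_2^2 .$$
Let $B(r,v)$ have entry one where $v<d_{ij}(r)$ and zero elsewhere. Then
$$f(r)=Wx(r)-\int_0^\theta\big(W\circ B(r,v)\big)\dot x(r-v)\,dv .$$
Set
$$R(r)^2=\|W\|_{(s)}^2+\frac1\theta\int_0^\theta\|W\circ B(r,v)\|_{(s)}^2\,dv .$$
Since $\|x(r)\|_2^2\le(2/\theta)\int_{r-\theta}^rm$, the Cauchy–Schwarz inequality gives
$$\|f_\Gamma(r)\|_2^2\le\frac{3R(r)^2}\theta\int_{r-\theta}^rm .$$

Let $R_n^2$ be the average of $R^2$ on $[n\theta,(n+1)\theta]$, and let $R_*$ be the largest $R_n$ for integers $-1\le n\le H/\theta$. All earlier averages equal $R_{-1}^2$. Any interval of length $\theta$ lies in two such windows, so Fubini's theorem yields
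$$\int_{-\infty}^te^{2r/\theta}\|f_\Gamma\|_2^2\,dr\le6e^2R_*^2\int_{-\infty}^te^{2r/\theta}m\,dr,\qquad t\le H.$$

The signal $h=\mathcal Wx$ satisfies $\tau\dot h=f-h$. In this weighted mean-square norm, the map $f\mapsto h$ has gain at most $(1-\tau/\theta)^{-1}\le2$. Hence $f\mapsto\theta\dot h$ has gain at most $3\theta/\tau$, and $\delta\le C\kappa R_*$.

Lemma 1 and Minkowski's inequality in $L^{p/2}$ give $(\mathbb ER_n^p)^{1/p}\le C\sqrt{p/M}$. Thus
$$\mathbb E\delta^p\le\big(C\kappa\sqrt{p/M}\big)^p(2+H/\theta).$$
Take $p=cM/(\alpha\kappa)^2$ and apply Markov's inequality as before. ∎

### C. Delays Given by Distances

When the delays are straight-line travel times, no randomness is needed. The placement of the nodes may even depend on the dictionary.

**Theorem 4.** *Let $d_{ij}=\|q_i-q_j\|_2\le D$ for points $q_1,\dots,q_N\in\mathbb R^3$. For every dictionary, with $H=\infty$,*
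$$\delta\le C(1+D/\tau)\,\delta_{2s}.$$

In particular, Theorem 1 applies when $\tau\ge D$ and $\alpha\delta_{2s}$ is below an absolute constant.

*Proof.* Suppose that $b(q)=\int e^{\mathrm i\langle\xi,q\rangle}m(\xi)\,d\xi$. For any matrix $A$, the product $A\circ(b(q_i-q_j))$ is an integral of conjugates of $A$ by diagonal unitary matrices. Its $\|\cdot\|_{(s)}$ norm is therefore at most $\|m\|_{L^1}\|A\|_{(s)}$.

For $\operatorname{Re}z>0$, the function $e^{-z\|q\|_2}$ on $\mathbb R^3$ has Fourier transform $8\pi z/(z^2+\|\xi\|_2^2)^2$. For this function,
$$\|m\|_{L^1}=\frac{4|z|}\pi\int_0^\infty\frac{k^2\,dk}{(k^2+z^2)(k^2+\bar z^2)}=\frac{|z|}{\operatorname{Re}z}.$$

In (9), factor $e^{-\zeta d}=e^{-(1/\theta+\mathrm i\omega)d}\,e^{2d/\theta}$. The first factor increases the norm by at most $|1+\mathrm i\theta\omega|$. For the second, let $\chi$ be a smooth compactly supported function equal to one on the unit ball. The function $\chi(q)e^{2\|q\|_2}$ lies in the Sobolev space $H^2(\mathbb R^3)$, so its Fourier transform is integrable. Rescaling by $\theta$ shows that this factor costs an absolute constant. Thus
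$$\delta\le C\,\delta_{2s}\sup_\omega\frac{|1+\mathrm i\theta\omega|}{|1/2+\mathrm i\tau\omega|}\le C\,\frac\theta\tau\,\delta_{2s}.\qquad\blacksquare$$

## V. Limits of the Convergence Results

In this section the activation is the soft threshold, there is no noise, and $D>0$.

**Definition 2.** A network is **unstable at sparsity $s$** if there is an $s$-sparse $a^\dagger$ with the following property. For all small $\lambda_*>0$, the solution of (1) is unique and gives a Lyapunov-unstable equilibrium of the delay equation (2) with constant threshold $\lambda_*$.

**Theorem 5.** *In parts 2 and 3, $\Phi$ has independent entries equal to $\pm1/\sqrt M$ with equal probability.*

1. *Let $\Phi$ have unit-norm columns, let all delays equal $D$, and suppose that $N/M>2+\pi\tau/D$. There is a $1$-sparse signal for which, with any sufficiently small constant threshold, the trajectory started silent at $u(0)=0$ is unbounded.*
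2. *Suppose that $Cs\log N\le M\le cs^2/(1+\tau/D)^2$. With probability at least $0.9$, there are constant symmetric delays in $[0,D]$, depending on $\Phi$, that make the network unstable at sparsity $s$.*
3. *Suppose that $Cs\log N\le M\le c\min\{s^2,\log(D/\tau)\}$. There are constant symmetric delays in $[0,D]$, not depending on $\Phi$, that make the network unstable at sparsity $s$ with probability at least $0.9$.*
4. *For all $\tau,D,\epsilon>0$, there are a square dictionary with unit-norm columns and $\delta_N\le\epsilon$, and points in $\mathbb R^4$ with $d_{ij}=\|q_i-q_j\|_2\le D$, for which the network is unstable at sparsity $s=N$.*

*The unstable networks in parts 2–4 have $\delta\ge1$.*

Part 1 is the delay-induced instability of [7], reached here from rest. It explains why the threshold starts high. Part 2 shows that the requirement $M\gtrsim s^2$ is real when $D\ge\tau$ and the delays are chosen after the dictionary. Part 3 shows that the second term of (8) has the correct order in the stated range. Part 4 shows that three is the largest dimension in which Theorem 4 holds. The proofs are in Appendix C.

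## VI. Conclusion

For subgaussian CS problems, the LCA does not need fast, equal or symmetric transmission. With a silent start, a decreasing threshold and constant delays independent of the dictionary, its speed is set by the time constant and the longest delay. The order of measurements is unchanged unless $D/\tau$ exceeds $e^\ell$. In this setting, the favorable scaling anticipated in [4] survives transmission delays.

We have not optimized the constants. We also do not know whether the factor $(1+D/\tau)^2$ in Theorem 3 can be removed.

## Appendix A: Proof of Theorem 1

*Step 1: Extension to negative times.* Let $U=\max\{\|u(0)\|_\infty,\|\Phi^Ty\|_\infty\}$. The solution without recurrent input stays in $[-U,U]^N$, and $\lambda(\theta)\ge U$. By uniqueness, the network is silent up to time $\theta$.

Use the formula for $\lambda(t)$ on all of $\mathbb R$, and put $\bar u(t)=u(\max\{t,\theta\})$. By (5), for every real $t$,
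$$a=T_\lambda(\bar u),\qquad \bar u=\Phi^Ty+b+\mathcal Wa,$$
where $b(t)=e^{-\max\{t,\theta\}/\tau}(u(0)-\Phi^Ty)$.

Since $\theta/\tau\ge2$ and $2ve^{1/2-v}\le1$ for $v\ge2$, both $|b_i(t)|$ and $\theta|\dot b_i(t)|$ are at most $Ue^{-t/(2\theta)}$. Writing $E(t)=\lambda_0e^{-t/(2\theta)}$, direct integration gives
$$\|b_i\|_{[t]}\le E(t)/16,\qquad\|E\|_{[t]}\le1.6\,E(t),\qquad\|\lambda\|_{[t]}\le1.6\,\lambda(t). \tag{10}$$

Let $S$ be the support of $a^\dagger$. Let $A(t)$ be the set of nodes outside $S$ that are active at some time in $[t-\theta,t]$.

*Step 2: Changing active sets.* Fix $t\le H$, and suppose that $|A(r)|\le s$ for all $r\le t$. Let $x$ be a bounded Lipschitz signal that agrees with $a$ outside a set $S_0\supseteq S$ with $|S_0|\le2s$. We claim that
$$\|x\|_{[r],s}\le\beta e^{(t-r)/(2\theta)}\ \text{ for all }r\le t\quad\Longrightarrow\quad\|\mathcal Wx\|_{[t],s}\le5\delta\beta. \tag{11}$$

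Consider the nodes outside $S_0$ that have been active by time $t$. Place such a node $i$ in $\Gamma_k$, where $k\ge0$ is the least integer with $i\in A(t-k\theta)$. Then $|\Gamma_k|\le s$, and $x_{\Gamma_k}$ vanishes on $(t-k\theta,t]$. Hence
$$\|x_{\Gamma_k}\|_{[t]}=e^{-k}\|x_{\Gamma_k}\|_{[t-k\theta]}\le\beta e^{-k/2}.$$
Split $S_0$ into two sets of size at most $s$, and apply Definition 1 to each piece of $x$. Since $2+\sum_{k\ge0}e^{-k/2}<5$, this proves (11).

*Step 3: The activity stays sparse.* Put $h=\bar u-a^\dagger$ and $x=a-a^\dagger$. Because $\Phi^Ty=a^\dagger-Wa^\dagger+\Phi^T\eta$,
$$h=\Phi^T\eta+b+\mathcal Wx. \tag{12}$$
The function $Z(t)=\|h\|_{[t],s}/(\sqrt s\,\lambda(t))$ is continuous and tends to zero as $t\to-\infty$. Suppose that $Z\le1/4$ on $(-\infty,t]$, with $t\le H$.

If $r\le t$ and $i\in A(r)$, then $|h_i|>\lambda(r)$ somewhere in $[r-\theta,r]$. By (6) and $e\sqrt{3/2}<4$, we have $\|h_i\|_{[r]}>\lambda(r)/4$. The existence of $s$ such nodes would contradict $Z(r)\le1/4$. Thus $|A(r)|<s$.

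Next, $x_i=T_\lambda(a_i^\dagger+h_i)-T_0(a_i^\dagger)$. By (3), almost everywhere,
$$|x_i|\le\alpha(|h_i|+\lambda),\qquad|\dot x_i|\le\alpha(|\dot h_i|+|\dot\lambda|).$$
Together with (10), this gives $\|x\|_{[r],s}\le2\alpha\sqrt s\,\lambda(r)$. Since $\lambda(r)\le\lambda(t)e^{(t-r)/(2\theta)}$, we may use (11) with $\beta=2\alpha\sqrt s\,\lambda(t)$. Equations (7), (10) and (12) now yield
$$Z(t)\le\tfrac1{16}+\tfrac1{16}+10\alpha\delta\le0.225 .$$
So there is no first time $t\le H$ at which $Z$ reaches $1/4$. Consequently $|A(t)|<s$ for all $t\le H$, which proves part 2.

*Step 4: A sparse fixed point.* Consider the compact convex set $\mathcal K=\{v:\|v\|_{(s)}\le\sqrt s\,\lambda_*/4\}$. For $v\in\mathcal K$, let
$$X(v)=T_{\lambda_*}(a^\dagger+v)-a^\dagger .$$
This vector is supported on $S$ and fewer than $s$ other nodes. By (3), its norm on each of these two sets is at most $\frac54\alpha\sqrt s\,\lambda_*$. Since $\|W\|_{(s)}\le\delta$,
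$$\|\Phi^T\eta+WX(v)\|_{(s)}\le\big(\tfrac1{16}+\tfrac52\alpha\delta\big)\sqrt s\,\lambda_*\le\tfrac14\sqrt s\,\lambda_* .$$

Brouwer's theorem gives $v^*\in\mathcal K$ with $v^*=\Phi^T\eta+WX(v^*)$. Then $u^*=a^\dagger+v^*$ and $a^*=a^\dagger+X(v^*)$ satisfy (4). This construction involves neither the delays nor $u(0)$. Part 1 follows from $\frac54\sqrt2<2$.

*Step 5: Exponential convergence.* Put $g=\bar u-u^*$ and $z=a-a^*$, so that $g=b+\mathcal Wz$. The signal $z$ agrees with $a$ outside $S_0=S\cup\operatorname{supp}a^*$, and $|S_0|\le2s$. Fix $t\le H$ and let
$$Y=\sup_{r\le t}\frac{\|g\|_{[r],s}}{\sqrt s\,E(r)},$$
which is finite. Since $\lambda-\lambda_*=E$, conditions (3) and (10) give
$$\|z\|_{[r],s}\le\alpha(Y+1.6)\sqrt s\,E(r),\qquad r\le t .$$
Applying (11) at every time up to $t$, we obtain $Y\le\frac1{16}+\frac1{20}(Y+1.6)$. Hence $Y\le0.15$.

The vector $z(t)$ has at most $3s$ non-zero entries. By (6),
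$$\|z(t)\|_2\le\sqrt3\,\sqrt{3/2}\;(1.75)\,\alpha\sqrt s\,E(t)\le4\alpha\sqrt s\,E(t).$$
Similarly, $\|g(t)\|_\infty\le\sqrt s\,E(t)$. Since $\bar u=u$ after time $\theta$, part 3 follows. ∎

## Appendix B: Proof of Lemma 1

We use the Hanson–Wright inequality [18]. If $g$ has independent centered entries of subgaussian norm at most $K$, then for any real matrix $Q$,
$$\mathbb P\big(|g^TQg-\mathbb Eg^TQg|>v\big)\le2\exp\Big(-c\min\Big\{\frac{v^2}{\|Q\|_F^2},\frac v{\|Q\|}\Big\}\Big).$$

By treating real and imaginary parts separately, we may assume that $B$ is real. Fix unit vectors $x,z$, and set $A_{ij}=z_iB_{ij}x_j$. Then $\|A\|\le\|A\|_F\le1$. Let $g$ list the rows of $\sqrt M\Phi$, and let $Q=(I_M\otimes A)/M$. We have
$$z^T(W\circ B)x=\mathbb Eg^TQg-g^TQg,$$
with $\|Q\|_F^2\le1/M$ and $\|Q\|\le1/M$. Integrating the tail bound shows that this variable has $L^p$ norm at most $C\sqrt{p/M}$ for $2\le p\le M$.

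Choose a $1/4$-net with at most $9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace. The norm $\|W\circ B\|_{(s)}$ is at most twice the largest $|z^T(W\circ B)x|$ over pairs of net points. There are at most $(9eN/s)^{2s}\le e^{7\ell}$ pairs. Taking their maximum multiplies the $L^p$ bound by at most $e^{7\ell/p}\le e^7$. ∎

## Appendix C: Proof of Theorem 5

*Part 1.* Let $v$ be a unit top eigenvector of $\Phi^T\Phi$, and set $\beta=\|\Phi\|^2-1$. Then $\beta\ge N/M-1>1+\pi\tau/D$.

For each $\sigma\ge0$, there is a unique $\omega\in(0,\pi/D)$, continuous in $\sigma$, such that $\zeta=\sigma+\mathrm i\omega$ satisfies $\omega D+\arg(1+\tau\zeta)=\pi$. The quantity $|1+\tau\zeta|e^{\sigma D}$ is below $\beta$ at $\sigma=0$ and tends to infinity. Hence $1+\tau\zeta+\beta e^{-\zeta D}$ has a zero with $\sigma>0$.

Choose a coordinate vector $a^\dagger$ with $v^Ta^\dagger\ne0$, so that $v^T\Phi^Ty\neq0$. Set $u=0$ for $t<0$, and put $w=v^Tu$ and $b=v^T(u-a)$. With constant threshold $\lambda$, we have $|b|\le\sqrt N\lambda$ and
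$$\tau\dot w(t)+w(t)+\beta w(t-D)=v^T\Phi^Ty+\beta b(t-D).$$
If $w$ were bounded, the Laplace transform of the left side would vanish at $\zeta$. This would give $|v^T\Phi^Ty|/|\zeta|\le\beta\sqrt N\lambda/\sigma$, which fails for small $\lambda$.

*A criterion for parts 2–4.* Suppose that a fixed point has active set $S$, with $|S|\le s$, and that no state lies on the threshold. Suppose also that for some $\zeta$ with $\operatorname{Re}\zeta>0$ and some $v\ne0$,
$$\big(W_{ij}e^{-\zeta d_{ij}}\big)_{i,j\in S}\;v=(1+\tau\zeta)\,v. \tag{13}$$
The network is affine near the fixed point, and the inactive nodes do not affect the active ones. The perturbation $x(t)=\operatorname{Re}(e^{\zeta t}v)$, with $v$ scaled so that $x\not\equiv0$, is a growing solution on $S$. Thus the equilibrium is unstable. Moreover, extending $x$ by zero outside $S$ gives $(\mathcal Wx)_S=x_S$, so $\delta\ge1$.

*Random sign dictionaries.* Let $S=\{1,\dots,k\}$, where $k\le s$ exceeds a sufficiently large absolute constant. Put $G=\Phi_S^T\Phi_S$, and let $\rho$ be the largest eigenvalue of $(|W_{ij}|)_{i,j\in S}$. When $M\ge Cs\log N$, the following hold together with probability at least $0.9$:

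- $\|G-I\|\le1/2$, by Lemma 1.
- $|\Phi_i^T\Phi_SG^{-1}\mathbf 1|<1$ for all $i\notin S$. Indeed, the first event gives $\|\Phi_SG^{-1}\mathbf 1\|_2^2\le2k$. Conditionally on $\Phi_S$, Hoeffding's inequality bounds the failure probability by $2Ne^{-M/(4k)}$.
- $\|W_{SS}\|_F^2\le50k^2/M$, by Markov's inequality.
- $\rho\ge k^{-1}\sum_{i,j\in S}|W_{ij}|\ge k/(4\sqrt M)$, by Chebyshev's inequality. The variables $|W_{ij}|$, $i<j$, are pairwise independent, with variance at most $1/M$. Their mean is at least $1/\sqrt{3M}$, by Hölder's inequality and $\mathbb EW_{ij}^4\le3/M^2$.

Take $a^\dagger=\mathbf 1_S$ and $0<\lambda_*<1/(2\sqrt k)$. The first two properties show that the unique solution of (1) is supported on $S$, where it equals $\mathbf 1-\lambda_*G^{-1}\mathbf 1$, and that no state lies on the threshold. It remains to obtain (13). Delays not specified below are set to zero.

*Part 2.* Take $k=s$, which is large when $c$ is small. Let $\omega=2\pi/D$. For $\sigma\ge0$, put $\zeta=\sigma+\mathrm i\omega$ and $\varphi=\arg(1+\tau\zeta)$. On $S\times S$, choose
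$$d_{ij}=\begin{cases}(\pi-\varphi)/\omega,&W_{ij}<0,\\(2\pi-\varphi)/\omega,&W_{ij}\ge0.\end{cases}$$
Then $W_{ij}e^{-\zeta d_{ij}}=e^{\mathrm i\varphi}|W_{ij}|e^{-\sigma d_{ij}}$. The largest eigenvalue of $(|W_{ij}|e^{-\sigma d_{ij}})$ is continuous and bounded in $\sigma$. At $\sigma=0$ it equals $\rho$, and $\rho>1+2\pi\tau/D\ge|1+\tau\zeta|$ when $c$ is small. It therefore equals $|1+\tau\zeta|$ for some $\sigma>0$, which gives (13).

*Part 3.* Take $k=\lceil C_1\sqrt M\rceil$, with $C_1\ge500$ a large absolute constant. For small $c$ we have $k\le s$. Number the unordered pairs in $S$ by $m=1,\dots,n$, and assign $r_{ij}=r_m=16^m\tau$ to pair $m$. Put $r_{ii}=0$ and set
$$\Delta=e^{k^2}r_n,\qquad d_{ij}=\Delta+r_{ij}\quad(i,j\in S).$$
These delays do not depend on $\Phi$. They are at most $\tau e^{3k^2}$, which is at most $D$ when $c$ is small.

Call $\omega$ good for pair $m=\{i,j\}$ if $W_{ij}e^{-\mathrm i\omega r_m}$ is zero or has argument in $[-\pi/12,\pi/12]$. Every interval of length $7/r_m$ contains a closed interval of good frequencies of length $\pi/(6r_m)$, and this length exceeds $7/r_{m+1}$. Nested intervals give an $\omega\in[0,1/\tau]$ that is good for all pairs.

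Let $Q=(W_{ij}e^{-\mathrm i\omega r_{ij}})_{i,j\in S}$. Every non-zero term of $\operatorname{tr}Q^4$ has argument in $[-\pi/3,\pi/3]$, so $|\operatorname{tr}Q^4|\ge\rho^4/2$. The squared moduli of the eigenvalues of $Q$ sum to at most $\|Q\|_F^2\le50k^2/M$. Hence the spectral radius of $Q$ is at least $k/(160\sqrt M)$.

Define
$$L(\zeta)=\frac{(W_{ij}e^{-\zeta r_{ij}})_{i,j\in S}}{1+\tau\zeta},\qquad f(\zeta)=\det\big(I-e^{-\zeta\Delta}L(\zeta)\big).$$
On $\operatorname{Re}\zeta\ge0$, we have $\|L\|\le k$ and $\|L'\|\le2kr_n$. The matrix $L(\mathrm i\omega)$ has an eigenvalue $\mu$ with $2\le|\mu|\le k$.

Suppose that $f$ has no zero in the open right half-plane. Then $\Psi=k\log(1+k)-\log|f|$ is harmonic and nonnegative there. Choose $\zeta_1$ with $e^{\zeta_1\Delta}=\mu$ and $|\operatorname{Im}\zeta_1-\omega|\le\pi/\Delta$. The matrix $I-\mu^{-1}L(\zeta_1)$ is within $2k(\pi+\log k)e^{-k^2}$ of a singular matrix. Its singular values are at most $1+k$, so $\Psi(\zeta_1)\ge k^2/2$.

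At $\zeta_2=\log(2k)/\Delta+\mathrm i\operatorname{Im}\zeta_1$, we have $|f|\ge2^{-k}$. Harnack's inequality in the half-plane gives
$$\Psi(\zeta_1)\le\frac{\operatorname{Re}\zeta_2}{\operatorname{Re}\zeta_1}\Psi(\zeta_2)\le k\log_2(2k)\log(2+2k)<k^2/2 .$$
This contradiction proves (13).

*Part 4.* Let $\Omega\subset\mathbb R^4$ be a cube of diameter $D$, with normalized volume measure. Fix a non-zero smooth $\psi\ge0$ with compact support in $(0,D)$. Let $P(w,\nu)$ be the operator on $L^2(\Omega)$ with kernel
$$\psi(r)e^{-wr+\mathrm i\nu r},\qquad r=\|q-q'\|_2 .$$
Uniformly for bounded complex $w$, as the real parameter $|\nu|$ tends to infinity,
$$\|P(w,\nu)\|=O(|\nu|^{-3/2}). \tag{14}$$
To see this, bound the Fourier transform of the radial kernel at a frequency $\xi$. If $\|\xi\|_2\le|\nu|/2$, two integrations by parts in $r$ give $O(\nu^{-2})$. Otherwise, use the decay $O(\|\xi\|_2^{-3/2})$ of the Fourier transform of surface measure on the sphere in $\mathbb R^4$ [19, Ch. VIII].

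The operator $P(1/D,0)$ is compact, self-adjoint and non-zero, with a nonnegative kernel. Scale $\psi$ so that its largest eigenvalue is one. Divide $\Omega$ into $N$ equal cubes with centers $q_i$, and set
$$W_{ij}=-\frac{2\omega\tau}N\,\psi(d_{ij})\sin(\omega d_{ij}).$$
Identify matrices with operators on the corresponding step functions, extended by zero on their orthogonal complement. Let $\omega\to\infty$, with $N=N(\omega)$ so large that the kernel discretization errors tend to zero, uniformly for bounded $w$. By (14), $\|W\|\to0$.

For $\zeta=w+\mathrm i\omega$, the matrix $L_\omega(w)=(W_{ij}e^{-\zeta d_{ij}})/(1+\tau\zeta)$ has entries
$$\frac{\mathrm i\omega\tau}{1+\tau\zeta}\cdot\frac{\psi(d_{ij})e^{-wd_{ij}}}N\,\big(1-e^{-2\mathrm i\omega d_{ij}}\big).$$
By (14) again, $L_\omega(w)\to P(w,0)$ in operator norm, uniformly for bounded $w$.

The operator $I-P(w,0)$ is invertible for large real $w$. By the analytic Fredholm theorem, it is invertible on the boundary of some disc in $\operatorname{Re}w>0$ centered at $1/D$. Suppose that $I-L_\omega$ were invertible throughout this disc for arbitrarily large $\omega$. The maximum principle would bound its inverses uniformly at the center, making $I-P(1/D,0)$ invertible. This is false, so (13) holds with $S=\{1,\dots,N\}$ for all large $\omega$.

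Finally, take $\omega$ so large that $\|W\|\le\min\{\epsilon,1/2\}$, and let $\Phi=(I-W)^{1/2}$. Its columns have unit norm because $W_{ii}=0$, and $\delta_N\le\epsilon$. For $a^\dagger=\mathbf 1$ and small $\lambda_*$, the solution of (1) is unique and all nodes are active. The instability criterion applies. ∎
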